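\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\allowdisplaybreaks
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\I{{\mathbbm{1}}}
\def\F{{\mathcal{F}}}
\def\N{{\mathcal{N}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Inference from Anonymous Polls\\under Social Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interacting P\'olya urn model of Jadbabaie, Makur, Mossel, and Salhab, agents hold fixed inherent opinions and make declarations that are distorted by those of their neighbors. We ask what can be learned from the poll alone, i.e., from the number of agents who declare opinion $1$ in each round. The observer does not know who said what, who listens to whom, or how honest anyone is. We prove that, in the absence of consensus, the poll almost always determines everything: an explicit estimator recovers the weighted directed network, all biases, and all inherent opinions, up to the names of the agents. Consensus destroys this information. If the number of dissenting declarations in $n$ rounds grows like $n^\lambda$ with $\lambda<1$, then on the complete graph the poll determines exactly the first $\lfloor 1/(1-\lambda)\rfloor$ moments of the biases. On general networks with $\lambda<1/2$, the poll is blind to an action of the orthogonal group. In particular, two societies in which $1\%$ and $99\%$ of the agents privately dissent can have mutually absolutely continuous polls.
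\end{abstract}

\section{Introduction}

People adjust what they say to what they hear \cite{Asch}, so a count of public statements can be a poor guide to a secret ballot. Jadbabaie \emph{et al.} \cite{JMMS} turned this observation into an estimation problem. Each of their agents has a hidden \emph{inherent} opinion and repeatedly announces a \emph{declared} opinion, drawn from an urn that records the earlier declarations of its neighbors. On the complete graph, with a known honesty parameter, they recovered the proportion of each inherent opinion from the aggregate declarations. Their estimator fails when a large majority drives the population to consensus, and they suggested that estimation is then impossible. General networks and unknown honesty were left open.

Tang \emph{et al.} \cite{TangEst} later removed the obstruction by giving the observer much more data. If the network is known and every declaration carries its author's name, then inherent opinions can be recovered even under consensus. However, the motivating application in \cite{JMMS} is election forecasting, where one typically has totals and no map of who influences whom. The original question therefore remains: \emph{What does a sequence of anonymous totals reveal about what people believe?}

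One might expect it to reveal little, since a single number per round must account for about $N^2$ unknown parameters in a population of size $N$. We show that it generically reveals all of them as long as disagreement persists. We also show that the loss of information anticipated in \cite{JMMS} is real, and that it applies to every estimator.

\subsection{Contributions}

Our results are as follows:
\begin{enumerate}
\item For arbitrary unknown networks without consensus, we construct a strongly consistent estimator of the network, the biases, and the inherent opinions that uses only the totals (Theorem \ref{thm:main}). It succeeds under two explicit conditions, which hold for almost all parameters on every strongly connected graph with self-loops.
\item For general networks with sufficiently fast consensus, we exhibit a rotational symmetry that the totals cannot detect (Theorem \ref{thm:rot}). It can turn a landslide for one inherent opinion into a landslide for the other, even when honesty is common and known (Corollary \ref{cor:land}).
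\item On the complete graph, we determine exactly which populations can be told apart (Theorem \ref{thm:stair}). In the model of \cite{JMMS} with unknown honesty, this gives a sharp threshold for estimation, which lies strictly inside the consensus region (Corollary \ref{cor:common}).
\end{enumerate}

\subsection{Related Literature}

The closest works are \cite{JMMS} and two papers of Tang \emph{et al.} In \cite{TangDyn}, these authors extended the model to weighted undirected networks with individual biases and found a spectral criterion for consensus. In \cite{TangEst}, they proved that maximum likelihood is consistent and studied the speed of consensus. Their estimators need each agent's declarations together with the weighted declarations of its neighbors, and neither is available here. For related reinforced processes, Aletti \emph{et al.} \cite{Aletti} designed tests of a hypothesized network, again from individual observations.

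Our estimator combines two classical devices. The first is the Weierstrass (Durand--Kerner) iteration for the roots of a polynomial \cite{Kerner}, which we use to convert a total into noisy copies of the individual declarations. The second is the correction of least squares for errors in the regressors \cite{Fuller}. The consistency theorem of Lai and Wei \cite{LaiWei} does not cover the resulting regression, because the smallest eigenvalue of the design matrix can be of the same order as the logarithm of the largest. We use a normal form of the dynamics instead.

Our impossibility results are in the spirit of Lockhart's theorem \cite{Lockhart}, that the generation sizes of a Galton--Watson process reveal only the mean, variance, and lattice span of the offspring law. They rely on the Kabanov--Liptser--Shiryaev criterion for absolute continuity \cite{Shiryaev}. We also borrow from the ergodic theory of Markov processes the idea of a coupling in which one marginal is correct only up to absolute continuity \cite{HMS}.

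\subsection{Notational Preliminaries}

We write $\Z_+$ for the non-negative integers, $\one$ for the all-ones vector, $\I\{\cdot\}$ for an indicator, $\rho(\cdot)$ for spectral radius, and $^*$ for conjugate transpose. Inequalities and scalar functions act on vectors entrywise. Asymptotic statements about random sequences hold almost surely ($a.s.$), and their constants $c,C>0$ may be random. The symbol $\delta$ denotes a small positive constant that may change from line to line.

\subsection{Outline}

Section \ref{sec:model} sets up the problem. Section \ref{sec:complete} solves it on the complete graph. Sections \ref{sec:divided} and \ref{sec:consensus} treat general networks without and with consensus, and Section \ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Formal Model and Goals}\label{sec:model}

There are $N\geq2$ agents. The \emph{network} is an irreducible row-stochastic matrix $W=(w_{ij})$ with positive diagonal, and $\N_i\triangleq\{j:w_{ij}>0\}$ is the neighborhood of agent $i$. The network is \emph{undirected} if it arises by normalizing the rows of a symmetric matrix. Agent $i$ has a \emph{bias} $\gamma_i\in(0,\infty)\setminus\{1\}$ and the \emph{inherent opinion} $\phi_i\triangleq\I\{\gamma_i>1\}$. We call $(W,\gamma)$ a \emph{society}, and put $\Gamma\triangleq\diag(\gamma)$ and $\Phi\triangleq\frac1N\sum_i\phi_i$.

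In round $n\in\Z_+$, agent $i$ declares $\psi_{i,n}\in\{0,1\}$. Let $X_n\triangleq\sum_{t<n}\psi_t$, and let $\F_n$ be generated by the declarations before round $n$. Given $\F_n$, the $\psi_{i,n}$ are independent Bernoulli variables whose means $p_{i,n}$ satisfy
\begin{equation}\label{eq:model}
\frac{p_{i,n}}{1-p_{i,n}}=\frac{a_i+\gamma_i(WX_n)_i}{b_i+n-(WX_n)_i}.
\end{equation}
The initial values $a_i,b_i>0$ are arbitrary and unknown, and they may differ between two societies under comparison. The model of \cite{JMMS} is the case of an unweighted graph and a \emph{common honesty} $h>1$, meaning that $\gamma_i\in\{h,1/h\}$ for all $i$.

The observer knows $N$ and sees only the \emph{poll}
\[
S_n\triangleq\sum_{i=1}^N\psi_{i,n},\qquad n\in\Z_+.
\]
We have two objectives:
\begin{enumerate}
\item Construct functions of $S_0,\dots,S_n$ that converge $a.s.$ to $\Phi$, or to the whole society up to a relabeling of the agents.
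\item Decide when two societies are \emph{indistinguishable}, by which we mean that the laws of their infinite polls are mutually absolutely continuous. An estimator that converges to a constant under one of these laws, $a.s.$ or in probability, converges to the same constant under the other.
\end{enumerate}

The answers depend on the long-run regime. Define $\beta_n\triangleq X_n/n$ and
\[
f(x,g)\triangleq\frac{gx}{gx+1-x},\qquad F_i(x)\triangleq f((Wx)_i,\gamma_i),\qquad
\lambda_0\triangleq\rho(\Gamma W),\qquad\lambda_1\triangleq\rho(\Gamma^{-1}W),
\]
so that $p_n=F(\beta_n)+O(1/n)$. A society is \emph{divided} if $\lambda_0>1$ and $\lambda_1>1$.

\begin{Proposition}[Long-run Regimes]\label{prop:regimes}
We have $\max(\lambda_0,\lambda_1)>1$, and the following hold $a.s.$:
\begin{enumerate}
\item In a divided society, $\beta_n$ converges to the unique fixed point $\beta^\star$ of $F$ in $(0,1)^N$. The Jacobian $J\triangleq DF(\beta^\star)$ satisfies $\rho(J)<1$.
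\item If $\lambda_0\leq1$, then $\beta_n\to0$ and $X_{i,n}=n^{\lambda_0+o(1)}$ for every $i$. If $\lambda_0<1$, then $\sum_iX_{i,n}\asymp n^{\lambda_0}$.
\end{enumerate}
\end{Proposition}

The case $\lambda_1\leq1$ follows by exchanging the two opinions. This consensus criterion is due to Tang \emph{et al.} \cite{TangDyn,TangEst}, who worked with undirected networks. Appendix \ref{app:regimes} gives a short proof of the version that we need.

\section{Analysis of the Complete Graph}\label{sec:complete}

We begin with $w_{ij}=1/N$, where the conditional law of $S_n$ is a function of the earlier poll. Exchanging the opinions if necessary, we assume $\lambda_1>1$. (An observer can make this choice from the data, by exchanging the opinions whenever most declarations so far equal $1$.) Here $\lambda_0=\frac1N\sum_i\gamma_i$. Let $e_j(\gamma)$ be the $j$th elementary symmetric polynomial of the biases, and define
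\begin{equation}\label{eq:ehat}
C_n\triangleq\frac1N\sum_{t<n}S_t,\qquad \omega_n\triangleq\frac{1+C_n}{1+n-C_n},\qquad
\hat e_{j,n}\triangleq\frac{\sum_{t<n}\I\{S_t=j\}}{1+\sum_{t<n}\omega_t^{\,j}\,\I\{S_t=0\}}.
\end{equation}

\begin{Theorem}[Identifiable Moments]\label{thm:stair}
Let $k=\lfloor1/(1-\lambda_0)\rfloor$ if $\lambda_0<1$, and $k=\infty$ otherwise. Then:
\begin{enumerate}
\item $\hat e_{j,n}\to e_j(\gamma)$ $a.s.$ for $1\leq j\leq\min(k,N)$.
\item A society with biases $\gamma'$ on the same complete graph is indistinguishable from the given one if $\sum_i(\gamma_i')^j=\sum_i\gamma_i^j$ for all integers $1\leq j\leq k$. Otherwise, the two poll laws are mutually singular.
\end{enumerate}
\end{Theorem}

Theorem \ref{thm:stair} is proved in Appendix \ref{app:stair}. The $j$th moment is learned from rounds in which $j$ agents dissent together, and there are infinitely many such rounds exactly when $j(1-\lambda_0)\leq1$. The missing moments can decide an election. For example, the bias vectors
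\[
(1.05,\,1.05,\,1.05,\,0.05,\,0.05)\qquad\text{and}\qquad(1.25,\,1.25,\,0.25,\,0.25,\,0.25)
\]
have $\lambda_0=0.65$, $k=2$, and equal second moments. They are indistinguishable, although $\Phi=3/5$ for the first and $\Phi=2/5$ for the second. For the model of \cite{JMMS}, we obtain the next corollary, which is derived in the same appendix.

\begin{Corollary}[Common Honesty]\label{cor:common}
Consider the complete graph with common honesty $h$ and $\Phi\leq\frac12$, so that $\lambda_0=\Phi h+(1-\Phi)/h$.
\begin{enumerate}
\item If $h$ is known, then $\Phi$ has a strongly consistent estimator, however large the majority is.
\item If $h$ is unknown, then $(h,\Phi)$ has an estimator that is strongly consistent whenever $\lambda_0\geq\frac12$.
\item If $\lambda_0<\frac12$, then the society is indistinguishable from the unanimous one with $\Phi=0$ and honesty $1/\lambda_0$.
\end{enumerate}
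\end{Corollary}

\section{Analysis of General Networks without Consensus}\label{sec:divided}

Now let the society be divided, with $W$ unknown. The limiting distribution of $S_n$ determines the multiset $\{\beta_i^\star\}$. This does not settle the inherent opinions, because $\phi_i=\I\{\beta_i^\star>(W\beta^\star)_i\}$ depends on the network. We will extract the network from the vanishing fluctuations around $\beta^\star$.

The first step is to undo the anonymity. The poll reveals the polynomial
\[
Q_n(x)\triangleq(x-1)^{S_n}x^{N-S_n}=\prod_{j}(x-\psi_{j,n}),\qquad\text{and}\qquad\E[Q_n(x)\,|\,\F_n]=\prod_j(x-p_{j,n}).
\]
For $n\geq1$, let $q_{1,n}\leq\dots\leq q_{N,n}$ be the real parts of the roots of the average of $Q_t$ over $n-\lfloor n^{2/3}\rfloor\leq t<n$. Define the \emph{surrogate declarations}
\begin{equation}\label{eq:y}
y_{i,n}\triangleq q_{i,n}-\frac{Q_n(q_{i,n})}{\prod_{j\neq i}(q_{i,n}-q_{j,n})},
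\end{equation}
with $y_n=q_n$ if a denominator vanishes, and $y_0=q_0=0$. Let $\hat\beta_n$ be $\frac1n\sum_{t<n}y_t$ clipped to $[0,1]^N$, and let
\[
\hat R_n\triangleq\frac1n\sum_{t<n}(y_t-q_t)(y_t-q_t)^{\top}-\diag\big(\hat\beta_n(1-\hat\beta_n)\big).
\]

\begin{Lemma}[Surrogate Declarations]\label{lem:sur}
Suppose the society is divided and $\beta_1^\star<\dots<\beta_N^\star$. Put $\xi_n\triangleq\psi_n-p_n$ and $\Sigma\triangleq\diag(\beta^\star(1-\beta^\star))$. There are martingale differences $\zeta_n=O(1)$ and a deterministic matrix $R$ such that $a.s.$:
\begin{enumerate}
\item $y_n=\psi_n+\zeta_n+O(n^{-3/5})$, where the last term is $\F_n$-measurable.
\item The covariance matrix of $(\xi_n,\zeta_n)$ given $\F_n$ is $\diag(\Sigma,R)+O(n^{-\delta})$.
\item $\beta_n-\beta^\star$, $\hat\beta_n-\beta^\star$, and $\hat R_n-R$ are $O(n^{-\delta})$.
\end{enumerate}
\end{Lemma}

Lemma \ref{lem:sur} is proved in Appendix \ref{app:sur}. It says that the poll supplies each agent's declaration up to an asymptotically uncorrelated noise and a bias that is negligible on the scale $n^{-1/2}$. We can therefore regress $y_{i,t}$ on $\hat\beta_t$, provided that we correct for the noise in $\hat\beta_t$. For a probability vector $w$ and $g>0$, write $\vartheta=(w,g)$ and $F_\vartheta(x)\triangleq f(w\cdot x,g)$. Our estimator $(\hat w_{i,n},\hat\gamma_{i,n})$ is a minimizer of
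\begin{equation}\label{eq:L}
L_{i,n}(\vartheta)\triangleq\sum_{t=1}^{n}\big(y_{i,t}-F_\vartheta(\hat\beta_t)\big)^2-\nabla F_\vartheta(\hat\beta_n)^\top\hat R_n\,\nabla F_\vartheta(\hat\beta_n)\,\log n
\end{equation}
over all $w$ and all $g\in[g_n,1/g_n]$, where $g_n\triangleq\max\{1/n,\ \min_j\hat\beta_{j,n}\cdot\min_j(1-\hat\beta_{j,n})\}$.

\begin{Definition}[Regular Society]
Let $\kappa=(\kappa_1,\dots,\kappa_N)$ list the eigenvalues of $I-J$ with multiplicity. A divided society is \emph{regular} if:
\begin{enumerate}
\item[(R1)] the entries of $\beta^\star$ are distinct;
\item[(R2)] those sums $m\cdot\kappa$, $m\in\Z_+^N$, that have real part at most $\frac12$ are pairwise distinct, and none has real part exactly $\frac12$.
\end{enumerate}
\end{Definition}

Since $\re\kappa_j>0$, condition (R2) involves finitely many sums. It is automatic when $\rho(J)<\frac12$. The next proposition, proved in Appendix \ref{app:generic}, shows that perturbing the self-weights and the biases is enough to ensure regularity.

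\begin{Proposition}[Regularity is Generic]\label{prop:generic}
Fix an irreducible stochastic matrix $P$ with zero diagonal, and let $W=I-\diag(\alpha)(I-P)$ with $\alpha\in(0,1)^N$. The set of $(\alpha,\gamma)$ for which $(W,\gamma)$ is divided but not regular has Lebesgue measure zero.
\end{Proposition}

Every network has this form. By Fubini's theorem, on any strongly connected graph with self-loops, directed or undirected, almost every divided society is regular. We can now state the main result.

\begin{Theorem}[The Poll Determines the Society]\label{thm:main}
Consider a regular society, labeled so that $\beta_1^\star<\dots<\beta^\star_N$, and let $w_i$ be the $i$th row of $W$. Then $a.s.$:
\begin{enumerate}
\item $|\hat w_{i,n}-w_i|+|\hat\gamma_{i,n}-\gamma_i|=O\big((\log n)^{-1/2+\varepsilon}\big)$ for every $i$ and every $\varepsilon>0$.
\item For all large $n$, $\I\{\hat\gamma_{i,n}>1\}=\phi_i$ for every $i$. In particular, $\frac1N\sum_i\I\{\hat\gamma_{i,n}>1\}=\Phi$.
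\end{enumerate}
\end{Theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}. The estimator takes no input other than $N$ and the poll. It is not told which edges are present, and it needs no bound on the biases.

\section{Analysis of General Networks under Consensus}\label{sec:consensus}

The construction above relies on rounds with many simultaneous dissenters. When $\lambda_0<\frac12$, dissenters eventually speak only one at a time. We show that no other construction can compensate for this.

A society is encoded by the matrix $M\triangleq\Gamma W$, whose row sums are the biases. Let $v$ be its right Perron vector, normalized by $\one^\top v=1$. For an orthogonal matrix $U$ with $U\sqrt v>0$, define
\begin{equation}\label{eq:T}
T_U\triangleq\diag(U\sqrt v)\,U\,\diag(\sqrt v)^{-1}.
\end{equation}

\begin{Theorem}[Hidden Rotational Symmetry]\label{thm:rot}
Suppose $\lambda_0<\frac12$. Every society with $\Gamma'W'=T_UMT_U^{-1}$ for such a matrix $U$ is indistinguishable from $(W,\gamma)$.
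\end{Theorem}

Theorem \ref{thm:rot} is proved in Appendix \ref{app:rot}. Permutation matrices $U$ merely rename the agents. The theorem says that consensus enlarges this finite symmetry to a continuous one, which mixes the agents and changes their biases.

\begin{Corollary}[Impossibility of Estimation]\label{cor:land}
The following hold:
\begin{enumerate}
\item Suppose all $w_{ij}>0$ and $\lambda_0<\frac12$, and let $\gamma_i\neq\lambda_0$ (as is the case whenever $\phi_i=1$). Then arbitrarily close to $(W,\gamma)$ there are societies, indistinguishable from it, in which the bias of agent $i$ ranges over a nondegenerate interval.
\item Let $h>2$, $0<\varepsilon<\frac12$, and $N>2h^4/\varepsilon$. There is a family of pairwise indistinguishable societies, all undirected and with common honesty $h$, in which $\Phi$ takes every value in $[\varepsilon,1-\varepsilon]\cap\frac1N\Z$.
\end{enumerate}
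\end{Corollary}

Corollary \ref{cor:land} is derived in Appendix \ref{app:land}. Its first part is a converse to Theorem \ref{thm:main}. Within the class of all weighted directed networks, the poll determines almost every divided society and almost no society with $\lambda_0<\frac12$. The constant $\frac12$ in Theorem \ref{thm:rot} cannot be increased. Indeed, Appendix \ref{app:land} shows that all societies on the complete graph with a given $\lambda_0$ are related by \eqref{eq:T}, while Theorem \ref{thm:stair} separates their second moments as soon as $\lambda_0\geq\frac12$.

\section{Conclusion and Future Work}\label{sec:conc}

We have shown that anonymous totals generically identify an entire divided society, and that consensus can conceal even the winner of a landslide. These are statements about information in the limit. The rate in Theorem \ref{thm:main} is logarithmic, and its proof uses that all agents are counted in every round, so we do not propose \eqref{eq:L} as a practical forecasting method.

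Three questions remain. First, for $\frac12\leq\lambda_0\leq1$ our classification covers only the complete graph. Second, a society with a nontrivial automorphism violates (R1), and apart from the complete graph we do not know when $\Phi$ can be recovered in the presence of such ties. Third, one could count a random sample of the agents in each round and ask how large the sample must be.

\appendices

\section{Auxiliary Results}\label{app:aux}

A sequence $c_t$ is \emph{predictable} if $c_t$ is $\F_t$-measurable. Martingale differences $\eta_t$ are $\F_{t+1}$-measurable with $\E[\eta_t|\F_t]=0$. By stopping, a sequence dominated by an $a.s.$ bounded predictable sequence may be treated as bounded. We use the following known facts.

\begin{itemize}
\item[(F1)] \cite[Ch.~2]{HallHeyde} If $Z_t\geq0$ is bounded and $\F_{t+1}$-measurable, then $\sum_{t<n}Z_t\sim\sum_{t<n}\E[Z_t|\F_t]$ wherever the latter sum diverges.
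\item[(F2)] \cite{HallHeyde,Stout} A square-integrable martingale converges where its predictable variation $V_n$ is bounded, and is always $O(1+V_n^{1/2+\varepsilon})$. If $\eta_t$ are bounded martingale differences, $c_t$ is predictable, and $\sum_{t\leq n}|c_t|^2=O(\nu_n^2)$ with $\nu_n\to\infty$, then $\sum_{t\leq n}c_t\eta_t=O(\nu_n\sqrt{\log\log\nu_n})$.
\item[(F3)] \cite[Ch.~VII, \S6]{Shiryaev} Let $\P,\P'$ be laws of a sequence of finitely valued variables, such that every prefix that is possible under $\P$ is possible under $\P'$. Let $H_n$ be the Hellinger distance between the two conditional laws of the $n$th variable given its past. If $\sum_nH_n^2<\infty$ holds $\P$-$a.s.$, then $\P\ll\P'$.
\item[(F4)] \cite{Zhai} A sum of $\ell$ independent copies of a bounded centered random vector is within quadratic Wasserstein distance $O(1+\log\ell)$ of the centered Gaussian vector with the same covariance.
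\item[(F5)] (Poincar\'e--Dulac \cite[Ch.~5]{Arnold}) Let a holomorphic vector field have a zero at which its eigenvalues $-\kappa_j$ have negative real parts. In suitable local holomorphic coordinates, the field is polynomial, its linear part is in Jordan form, and each nonlinear monomial $x^m$ in its $j$th component satisfies $m\cdot\kappa=\kappa_j$.
\item[(F6)] \cite[Ch.~V, \S7]{AthreyaNey} In a nonempty pure birth process in which each individual of type $j$ produces individuals of type $i$ at rate $M_{ij}$, with $M$ irreducible, the type proportions converge $a.s.$ to the normalized right Perron vector of $M$.
\end{itemize}

\begin{Lemma}[Growth Exponent]\label{lem:growth}
Let $X_n$ be an adapted process with increments in $\{0,1\}^d$, whose conditional means $p_n$ satisfy $\sum_np_{i,n}=\infty$ for each $i$. Let $M\geq0$ be irreducible. Wherever $p_n\leq(1+o(1))MX_n/n$, we have $X_{i,n}\leq n^{\rho(M)+o(1)}$ for each $i$. The same holds with both inequalities reversed.
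\end{Lemma}

\begin{IEEEproof}
By (F1), $A_n=\sum_{t<n}p_t$ is entrywise asymptotic to $X_n$. Hence, for each $\varepsilon>0$, eventually $A_{n+1}\leq(I+(1+\varepsilon)M/n)A_n$. Compare this with the solution of the corresponding equality that starts from a large multiple of the Perron vector. The lower bound uses $1-\varepsilon$ and a small multiple.
\end{IEEEproof}

\begin{Lemma}[Linear Recursions]\label{lem:lin}
Put $\tau_n\triangleq\sqrt{(\log\log n)/n}$. Let $x_n\to0$ be a predictable sequence in $\mathbb{C}^d$ such that, for large $n$,
\[
x_{n+1}=x_n+\tfrac1n(-Bx_n+\eta_n+r_n),
\]
where $\eta_n$ are bounded martingale differences.
\begin{enumerate}
\item If all eigenvalues of $B$ have real part greater than $b>0$ and $r_n=o(|x_n|)+O(\tau_n)$, then $x_n=O(n^{-b}+\tau_n)$.
\end{enumerate}
For the remaining parts, assume that $r_n=O(n^{-1/2-\delta})$ and $\E[\eta_n\eta_n^*|\F_n]=G+O(n^{-\delta})$.
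\begin{enumerate}
\setcounter{enumi}{1}
\item If all eigenvalues of $B$ have real part greater than $\frac12$, then $\sum_{t\leq n}x_tx_t^*=V\log n+O((\log n)^{1/2+\varepsilon})$ for every $\varepsilon>0$, where $V=\int_0^\infty e^{-(B-I/2)t}Ge^{-(B-I/2)^*t}\,dt$.
\item If $d=1$, $0<\re B<\frac12$, and $G>0$, then $n^Bx_n$ converges to a nonzero limit.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
\underline{Part 1:} By (F2), $\bar\eta_n=\frac1n\sum_{t<n}\eta_t=O(\tau_n)$. The difference $x_n'=x_n-\bar\eta_n$ satisfies
\[
x'_{n+1}=x'_n+\tfrac1n\big(-Bx'_n+o(|x'_n|)+O(\tau_n)\big).
\]
In a norm adapted to $B$, this gives $|x'_{n+1}|\leq(1-b'/n)|x'_n|+C\tau_n/n$ for large $n$ and some $b'>b$ with $b'\neq\frac12$. Iterating yields $x_n'=O(n^{-b'}+\tau_n)$.

\underline{Part 2:} For any $B$, on the event that $x_n=O(\tau_n)$, expansion gives
\[
(n+1)x_{n+1}x_{n+1}^*-nx_nx_n^*=-(B-\tfrac I2)x_nx_n^*-x_nx_n^*(B-\tfrac I2)^*+x_n\eta_n^*+\eta_nx_n^*+\tfrac1n\eta_n\eta_n^*+O(n^{-1-\delta}).
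\]
We sum over $n$. The left side telescopes to $O(\log\log n)$. By (F2), $\sum_{t\leq n} x_t\eta_t^*=O((\log n)^{1/2+\varepsilon})$ and $\sum_{t\leq n}\eta_t\eta_t^*/t=G\log n+O(1)$. Thus $V_n=\sum_{t\leq n}x_tx_t^*$ satisfies
\begin{equation}\label{eq:lyap}
(B-\tfrac I2)V_n+V_n(B-\tfrac I2)^*=G\log n+O\big((\log n)^{1/2+\varepsilon}\big).
\end{equation}
Under the hypothesis of part 2, the event has probability one by part 1, and solving this Lyapunov equation gives the claim.

\underline{Part 3:} The increments of $n^Bx_n$ are $n^{B-1}(\eta_n+O(n^{-1/2-\delta}))$. By summation by parts, their sum from $n$ to infinity converges and is $O(n^{\re B}\tau_n)$. So the limit exists. Where it is zero, we have $x_n=O(\tau_n)$, and \eqref{eq:lyap} holds. But the left side of \eqref{eq:lyap} is $(2\re B-1)V_n\leq0$, while the right side tends to $+\infty$. Hence the limit is $a.s.$ nonzero.
\end{IEEEproof}

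\section{Proof of Proposition \ref{prop:regimes}}\label{app:regimes}

Let $v,v'>0$ be right Perron vectors of $\Gamma W$ and $\Gamma^{-1}W$. Suppose $\lambda_0,\lambda_1\leq1$. At an index $i$ minimizing $v_iv_i'$, the Cauchy--Schwarz inequality gives
\[
\sqrt{v_iv_i'}\leq(W\sqrt{vv'})_i\leq\sqrt{(Wv)_i(Wv')_i}=\sqrt{\lambda_0\lambda_1v_iv_i'}.
\]
Equality must hold throughout, so $\lambda_0=1$, and both $vv'$ and $v/v'$ are constant on $\N_i$. As $i\in\N_i$, we get $(Wv)_i=v_i$ and $\gamma_i=1$, which is excluded. This proves $\max(\lambda_0,\lambda_1)>1$.

By \eqref{eq:model}, $p_{i,n}\geq c/(n+1)$. So (F1) gives $X_{i,n}\sim A_{i,n}\triangleq\sum_{t<n}p_{i,t}\to\infty$, and hence $p_{i,n}\sim F_i(\beta_n)$. Let $\underline\beta$ and $\overline\beta$ be the entrywise lower and upper limits of $\beta_n$. Since $F$ is continuous and increasing, Ces\`aro averaging gives
\begin{equation}\label{eq:subsuper}
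\overline\beta\leq F(\overline\beta),\qquad\underline\beta\geq F(\underline\beta).
\end{equation}

Suppose $\lambda_0>1$, and put $\alpha_n=\min_iA_{i,n}/(nv_i)>0$. Since $F(tv)=\lambda_0tv+O(t^2)$, there are $\lambda'>1$ and $\delta>0$ such that eventually $p_n\geq\lambda'\min(\alpha_n,\delta)v$. Therefore $(n+1)\alpha_{n+1}\geq n\alpha_n+\lambda'\min(\alpha_n,\delta)$, so $\alpha_n$ reaches $\delta$ and stays above it. Thus $\lambda_0>1$ implies $\underline\beta>0$. Symmetrically, $\lambda_1>1$ implies $\overline\beta<\one$.

\underline{Part 1:} We claim that if $x,x'\in(0,1)^N$ satisfy $x\leq F(x)$ and $x'\geq F(x')$, then $x\leq x'$. Let $g$ be the smallest number with $x\leq f(x',g)$, and let equality hold at $i$. Suppose $g>1$. Then $f(\cdot,g)$ is strictly concave, and it commutes with $f(\cdot,\gamma_i)$. Hence
\[
x_i\leq f\big((Wf(x',g))_i,\gamma_i\big)\leq f\big(F_i(x'),g\big)\leq f(x_i',g)=x_i.
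\]
Equality forces $x'$ to be constant on $\N_i$ and $F_i(x')=x_i'$, so $\gamma_i=1$. This proves the claim. Together with \eqref{eq:subsuper}, it gives both convergence and uniqueness.

Put $\sigma=\beta^\star(1-\beta^\star)$ and $\mu=W\beta^\star$. Differentiation gives
\begin{equation}\label{eq:J}
J_{ij}=\frac{\sigma_i}{\mu_i(1-\mu_i)}\,w_{ij}.
\end{equation}
Whenever $\beta^\star$ is not constant on $\N_i$, strict concavity of $x(1-x)$ gives $(J\sigma)_i<\sigma_i$. This holds for every $i$ because $\gamma_i\neq1$. Thus $\rho(J)<1$.

\underline{Part 2:} Here $\lambda_1>1$, so $\overline\beta<\one$. Let $\omega(x)=x/(1-x)$, which is strictly convex. By \eqref{eq:subsuper},
\[
\omega(\overline\beta)\leq\Gamma\omega(W\overline\beta)\leq\Gamma W\omega(\overline\beta).
\]
Suppose $\overline\beta\neq0$. At an index $i$ maximizing $\omega(\overline\beta_i)/v_i$, the right side is at most $\lambda_0\omega(\overline\beta_i)$, so both inequalities are equalities. Then $\overline\beta$ is constant on $\N_i$ and $\gamma_i=1$, a contradiction. Thus $\beta_n\to0$ and $p_n\sim\Gamma WX_n/n$, and Lemma \ref{lem:growth} gives the exponent.

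If $\lambda_0<1$, let $Y_n$ be the inner product of $X_n$ with a positive left Perron vector of $\Gamma W$. By \eqref{eq:model} and the exponent just found, $(Y_{n+1}-Y_n)/Y_n$ has conditional mean $\lambda_0/n+O(n^{-1-\delta})$ and conditional second moment $O(1/(nY_n))=O(n^{-1-\delta})$. Expanding the logarithm and using (F2), we see that $\log Y_n-\lambda_0\log n$ converges.

\section{Proofs of Theorem \ref{thm:stair} and Corollary \ref{cor:common}}\label{app:stair}

Since $\lambda_1>1$, we have $n-C_n\asymp n$, and so $\omega_n\asymp C_n/n$ is bounded. By \eqref{eq:model}, the odds of agent $i$ are $\gamma_i\omega_n(1+O(1/C_n))$. Consequently,
\begin{equation}\label{eq:E}
\P(S_n=j\,|\,\F_n)=\frac{E_{j,n}}{\sum_{l}E_{l,n}},\qquad E_{0,n}=1,\qquad E_{j,n}=e_j(\gamma)\,\omega_n^{\,j}\big(1+O(1/C_n)\big),
\end{equation}
where the $E_{j,n}$ depend only on the earlier poll. By Proposition \ref{prop:regimes}, $\sum_n\omega_n^{\,j}=\infty$ if and only if $j\leq k$.

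\underline{Part 1:} By \eqref{eq:E}, the conditional means of the summands in the numerator and denominator of $\hat e_{j,n}$ have ratio tending to $e_j(\gamma)$. Both are of order $\omega_t^{\,j}$, so their sums diverge. Now apply (F1).

\underline{Part 2:} By Newton's identities, the first $k$ power sums agree if and only if $e_j(\gamma)=e_j(\gamma')$ for $j\leq\min(k,N)$. Suppose that they agree. Then $\lambda_0'=\lambda_0$. Also $\lambda_1'>1$: this follows from Proposition \ref{prop:regimes} if $\lambda_0\leq1$, and otherwise $\gamma'$ is a permutation of $\gamma$. The denominators in \eqref{eq:E} are at least $1$, so under either law
\[
H_n^2\leq C\sum_{j=1}^N\Big(\sqrt{E_{j,n}}-\sqrt{E'_{j,n}}\Big)^2=O\Big(\frac1{nC_n}+\omega_n^{k+1}\Big),
\]
where the last term is absent if $k\geq N$. This is summable. All finite polls are possible in both societies, so (F3) gives mutual absolute continuity.

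Suppose instead that $j\leq\min(k,N)$ is the first index with $e_j(\gamma)\neq e_j(\gamma')$. If $\lambda_1'\leq1$, the event $\{C_n/n\to1\}$ separates the two laws. Otherwise, part 1 applies to this $j$ in both societies, since either $j=1$ or $\lambda_0'=\lambda_0$. The limit of $\hat e_{j,n}$ then separates them.

\underline{Corollary \ref{cor:common}:} The first moment $\lambda_0=\Phi h+(1-\Phi)/h$ can always be estimated, and it determines $\Phi$ when $h$ is known. If $\lambda_0\geq\frac12$, then $k\geq2$. Averaging the identity $\gamma_i^2+1=(h+1/h)\gamma_i$ shows that the first two moments determine $h>1$ continuously. If $\lambda_0<\frac12$, then $k=1$, and we may take $\gamma'=\lambda_0\one$ in part 2 of the theorem.

\section{Proof of Lemma \ref{lem:sur}}\label{app:sur}

The frequencies satisfy
\begin{equation}\label{eq:SA}
\beta_{n+1}=\beta_n+\tfrac1n\big(F(\beta_n)-\beta_n+\xi_n+O(1/n)\big).
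\end{equation}
Part 1 of Lemma \ref{lem:lin} with $B=I-J$ gives $\beta_n-\beta^\star=O(n^{-\delta})$, and the same bound follows for $p_n-\beta^\star$.

Within the window that defines $q_n$, we have $p_t-p_n=O(n^{-1/3})$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, the coefficients of the averaged polynomial are within $O(n^{-1/3}\sqrt{\log n})$ of those of $\prod_j(x-p_{j,n})$. Simple roots depend smoothly on the coefficients, so $q_n-p_n=O(n^{-1/3}\sqrt{\log n})$.

\underline{Part 1:} Dropping the index $n$, we can rewrite \eqref{eq:y} as
\begin{equation}\label{eq:chaos}
y_i=q_i+(\psi_i-q_i)\prod_{j\neq i}\Big(1-\frac{\psi_j-q_j}{q_i-q_j}\Big).
\end{equation}
The vector $q$ is $\F_n$-measurable and the $\psi_j$ are conditionally independent. So $\E[y_i|\F_n]$ is obtained by replacing $\psi$ with $p$, and it equals $p_i+O(|p-q|^2)=p_i+O(n^{-3/5})$. Take $\zeta_n=y_n-\psi_n-\E[y_n-\psi_n|\F_n]$.

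\underline{Part 2:} The conditional covariance of $(\xi_n,\zeta_n)$ is a smooth function of $(p_n,q_n)$ near $(\beta^\star,\beta^\star)$. At that point, \eqref{eq:chaos} expresses $\zeta_i$ as a linear combination of products of at least two distinct $\xi_j$. Such products are uncorrelated with every $\xi_l$. We let $R$ be the covariance of $\zeta$ at this point.

\underline{Part 3:} By the same smoothness, $\E[(y_n-q_n)(y_n-q_n)^\top|\F_n]=\Sigma+R+O(n^{-\delta})$. The claims about $\hat\beta_n$ and $\hat R_n$ follow by averaging and (F2).

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

The biases of a divided society are $\gamma_i=\omega(\beta_i^\star)/\omega((W\beta^\star)_i)$, where $\omega(x)=x/(1-x)$. This is a smooth function of $(\alpha,\beta^\star)\in(0,1)^{2N}$. Smooth maps between spaces of equal dimension send null sets to null sets. So it suffices to show that (R1) and (R2) hold for almost every $(\alpha,\beta^\star)$, with $J$ defined by \eqref{eq:J}. This is clear for (R1).

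Complex conjugation permutes the $\kappa_j$. Hence a failure of (R2) gives a relation $m_0+\sum_jm_j\kappa_j=0$ with integer coefficients that are not all zero. Fix these coefficients. The product of $m_0+\sum_jm_j\kappa_{\pi(j)}$ over all permutations $\pi$ is a polynomial in the entries of $J$, and therefore a rational function of $(\alpha,\beta^\star)$. As there are countably many relations, we need only show that this function is not identically zero.

Fix $\beta^\star$ with distinct entries, and let $K>\sum_{j\geq0}|m_j|$. Suppose that $\alpha_1,\dots,\alpha_l\in(0,1)$ and that the other $\alpha_i$ vanish. Then the last $N-l$ rows of $I-J$ vanish. The leading $l\times l$ block of $J$ has spectral radius less than $1$, by the observation after \eqref{eq:J}. So $I-J$ has exactly $l$ nonzero eigenvalues. By continuity of eigenvalues, we can choose $\alpha_1,\alpha_2,\dots,\alpha_N>0$ successively so small that
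\[
1>K|\kappa_1|>K^2|\kappa_2|>\dots>K^N|\kappa_N|>0.
\]
In each factor of the product, the largest of $1,\kappa_1,\dots,\kappa_N$ that has a nonzero coefficient then dominates the remaining terms. Hence the product is nonzero.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Part 2 follows from part 1 because $\gamma_i\neq1$. We prove part 1 in three steps.

\underline{Step 1 (Slow and fast coordinates):} Apply (F5) to the field $F(x)-x$ at $\beta^\star$. Write the new coordinates as $\Xi=(u,s)$, where $u$ belongs to the eigenvalues with $\re\kappa_j<\frac12$ and $s$ to the others. Either block may be empty. By (R2), the former eigenvalues are simple, and none of them equals $m\cdot\kappa$ with $|m|\geq2$. So the field becomes
\[
\dot u_j=-\kappa_ju_j,\qquad\dot s=-Bs+\mathcal R(u,s),
\]
where the eigenvalues of $B$ have real part greater than $\frac12$. Every monomial of $\mathcal R$ has degree at least two. It either contains a coordinate of $s$, or equals $u^m$ with $\re(m\cdot\kappa)>\frac12$.

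Let $(u_n,s_n)=\Xi(\beta_n)$ and $\eta_n=D\Xi(\beta_n)\xi_n$ when $\beta_n$ lies in a fixed small neighborhood of $\beta^\star$, and set them to zero otherwise. By \eqref{eq:SA} and Taylor's theorem, for large $n$ the increment of $(u_n,s_n)$ is $\frac1n$ times the sum of the field above, $\eta_n$, and $O(1/n)$. The limiting covariance of $\eta_n$ is positive definite. Part 3 of Lemma \ref{lem:lin} gives
\begin{equation}\label{eq:slow}
n^{\kappa_j}u_{j,n}\to u_{j,\infty}\neq0.
\end{equation}
Hence $\mathcal R(u_n,s_n)=O(n^{-\delta}|s_n|+n^{-1/2-\delta})$. Part 1 of that lemma gives $s_n=O(\tau_n)$, and then $\mathcal R(u_n,s_n)=O(n^{-1/2-\delta})$.

Let $z_n=\hat\beta_n-\beta_n$. The clipping is eventually inactive, so Lemma \ref{lem:sur} gives
\[
z_{n+1}=z_n+\tfrac1n\big(-z_n+\zeta_n+O(n^{-3/5})\big),
\]
and $z_n=O(\tau_n)$. For the pair $(s_n,z_n)$, both the drift matrix and the limiting noise covariance are block diagonal. Put $\Lambda_n=(\log n)^{1/2+\varepsilon}$. Part 2 of Lemma \ref{lem:lin} yields
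\begin{equation}\label{eq:fast}
\sum_{t\leq n}\begin{pmatrix}s_t\\z_t\end{pmatrix}\begin{pmatrix}s_t\\z_t\end{pmatrix}^{\!*}=\begin{pmatrix}V&0\\0&R\end{pmatrix}\log n+O(\Lambda_n),\qquad V\text{ positive definite}.
\end{equation}

\underline{Step 2 (Expansion of the residual):} Fix $i$, and let $\vartheta_0=(w_i,\gamma_i)$. We have $g_n\to g_\infty=\min_j\beta_j^\star\cdot\min_j(1-\beta_j^\star)$. The numerator and denominator of
\[
\gamma_i=\frac{\beta_i^\star(1-\mu_i)}{(1-\beta_i^\star)\mu_i},\qquad\mu=W\beta^\star,
\]
both lie in $[g_\infty,1)$. So the search set eventually contains $\vartheta_0$ and lies in a fixed compact set. All estimates below are uniform over that set. Any finite number of initial rounds contributes $O(1)$ to \eqref{eq:L}.

Write $y_{i,t}-F_\vartheta(\hat\beta_t)=\epsilon_t+\Delta_t(\vartheta)$, where $\epsilon_t=\xi_{i,t}+\zeta_{i,t}$. By Lemma \ref{lem:sur},
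\[
\Delta_t(\vartheta)=F_i(\beta_t)-F_\vartheta(\beta_t+z_t)+O(t^{-3/5}),
\]
where the last term is predictable and does not depend on $\vartheta$. Substitute $\beta_t=\Xi^{-1}(u_t,s_t)$ and expand in $(u_t,s_t,z_t)$. These variables are $O(t^{-\delta})$, so a Taylor polynomial of fixed degree leaves a remainder $O(t^{-2})$. Let $\mathcal M$ be the finite set of $m$ with $\re(m\cdot\kappa)<\frac12$. Such $m$ involve only the coordinates $u$, and $0\in\mathcal M$. We obtain
\begin{equation}\label{eq:split}
\Delta_t(\vartheta)=\underbrace{\sum_{m\in\mathcal M}c_mu_t^m}_{\Delta^{(1)}_t}+\underbrace{d^\top s_t-r^\top z_t}_{\Delta^{(2)}_t}+\Delta^{(3)}_t,\qquad r=\nabla F_\vartheta(\beta^\star).
\end{equation}
By Step 1 and (R2), every other monomial is $O(t^{-1/2-\delta})$. Thus, up to $O(t^{-2})$, the term $\Delta_t^{(3)}$ is a linear combination with bounded coefficients of finitely many predictable $O(t^{-1/2-\delta})$ sequences that do not depend on $\vartheta$.

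The numbers $c_m$ and the vector $d$ are Taylor coefficients of $(F_i-F_\vartheta)\circ\Xi^{-1}$. They vanish at $\vartheta_0$, and they include all coefficients of degree at most one. So $D\triangleq|d|+\sum_m|c_m|$ satisfies
\begin{equation}\label{eq:jet}
|F_\vartheta(\beta^\star)-\beta_i^\star|+|r-\nabla F_i(\beta^\star)|\leq CD.
\end{equation}

\underline{Step 3 (Comparison with the truth):} Put $\nu_m=n^{1/2-\re(m\cdot\kappa)}\geq n^{\delta}$ and $A^2=\sum_{m\in\mathcal M}|c_m|^2\nu_m^2$. By \eqref{eq:slow} and convergence of Riemann sums,
\[
\sum_{t\leq n}|\Delta_t^{(1)}|^2=\int_0^1\Big|\sum_{m\in\mathcal M}c_mu_\infty^m\,n^{1/2-m\cdot\kappa}\,x^{-m\cdot\kappa}\Big|^2dx+o(A^2)\geq cA^2.
\]
The inequality holds because $u_\infty^m\neq0$ and, by (R2), the functions $x^{-m\cdot\kappa}$ are linearly independent in $L^2(0,1)$.

We next bound the cross terms. Applying (F2) to each predictable sequence $u_t^m$ gives
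\[
\sum_{t\leq n}\Delta_t^{(1)}\epsilon_t=O(A\sqrt{\log\log n}).
\]
Since $\Delta_t^{(2)}$ and $\Delta_t^{(3)}$ are $O(\tau_t)$, the same bound holds for $\sum_{t\leq n}|\Delta_t^{(1)}|(|\Delta_t^{(2)}|+|\Delta_t^{(3)}|)$. The sums $\sum|\Delta_t^{(2)}\Delta_t^{(3)}|$ and $\sum|\Delta_t^{(3)}|^2$ are $O(1)$. So is $\sum\Delta_t^{(3)}\epsilon_t$, by (F2) and the structure of $\Delta_t^{(3)}$. Finally, \eqref{eq:fast} and (F2) give
\[
\sum_{t\leq n}\big(|\Delta_t^{(2)}|^2+2\epsilon_t\re\Delta_t^{(2)}\big)=\big(d^\top V\bar d+r^\top Rr\big)\log n+\Pi_n(d,r),
\]
where $\Pi_n$ is a quadratic polynomial in $(d,\bar d,r)$ with coefficients $O(\Lambda_n)$ that do not depend on $\vartheta$. By \eqref{eq:jet}, its values at $\vartheta$ and $\vartheta_0$ differ by $O(D\Lambda_n)$.

By Lemma \ref{lem:sur}, the correction in \eqref{eq:L} equals $r^\top Rr\log n+o(1)$, and so it cancels the corresponding term above. Collecting the estimates and using $\nu_m\geq n^\delta$, we get
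\[
L_{i,n}(\vartheta)-L_{i,n}(\vartheta_0)\geq c\big(A^2+D^2\log n\big)-C\big(A\sqrt{\log\log n}+D\Lambda_n+1\big).
\]
At a minimizer the left side is at most zero, which forces $D=O(\Lambda_n/\log n)$. The parameter $\vartheta=(w,g)$ is a smooth function of the pair $(F_\vartheta(\beta^\star),r)$, namely
\[
w=\frac{r}{\one^\top r},\qquad g=\frac{\omega(F_\vartheta(\beta^\star))}{\omega(w\cdot\beta^\star)},\qquad\omega(x)=\frac x{1-x}.
\]
Hence \eqref{eq:jet} gives $|\vartheta-\vartheta_0|=O((\log n)^{-1/2+\varepsilon})$, as claimed.

\section{Proof of Theorem \ref{thm:rot}}\label{app:rot}

Write $\lambda=\lambda_0$, $T=T_U$, $M'=TMT^{-1}$, and $v'=(U\sqrt v)^2$. From \eqref{eq:T},
\begin{equation}\label{eq:Tprop}
\one^\top T=\one^\top,\qquad Tv=v',\qquad T\diag(v)T^\top=\diag(v').
\end{equation}
So $M'$ has Perron root $\lambda$ and normalized Perron vector $v'$. Replacing $U$ by $U^\top$ exchanges the roles of the two societies. Define $r(x)=\one^\top Mx$ and $\pi(x)=Mx/r(x)$, and define $r'$ and $\pi'$ in the same way from $M'$. Both $r(x)$ and $r'(x)$ are of order $\one^\top x$ for $x\geq0$, and
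\begin{equation}\label{eq:intertwine}
r'(Tx)=r(x),\qquad\pi'(Tx)=T\pi(x).
\end{equation}

\underline{Step 1 (One dissenter at a time):} We define a reference process. Each round $n$ is independently \emph{exceptional} with probability $(n+1)^{-2}$, in which case $\psi_n$ is uniform on $\{0,1\}^N$. In any other round, put $x=X_n+\one$. With probability $\min(r(x)/n,\frac12)$, a single agent drawn from $\pi(x)$ declares $1$. Otherwise, nobody does.

In this process, each agent declares $1$ with probability at least $c/n$. The upper bound of Lemma \ref{lem:growth} shows that the cap $\frac12$ is eventually inactive, and the lower bound then gives $X_{i,n}=n^{\lambda+o(1)}$. The original process has the same growth by Proposition \ref{prop:regimes}.

Along any path with this growth, both conditional laws give probability at most $n^{2\lambda-2+o(1)}$ to two or more dissenters. Both give probability
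\[
\frac{(MX_n)_i}{n}\Big(1+O\big(n^{-\lambda+o(1)}\big)\Big)
\]
to agent $i$ dissenting alone. Hence $H_n^2\leq n^{2\lambda-2+o(1)}+n^{-1-\lambda+o(1)}$, which is summable because $\lambda<\frac12$. Both processes allow all finite histories, so their laws are equivalent by (F3). We may therefore replace each society by its reference process.

Condition on the last exceptional round $n_0-1$ and on the declarations up to it. Every value of $n_0$, together with every poll of length $n_0$, is possible in both reference processes. It thus suffices to compare the two processes without exceptional rounds, started at time $n_0$ from arbitrary positive integer vectors with the same sum $k_0$. By symmetry, we need only prove that the first poll law is absolutely continuous with respect to the second.

\underline{Step 2 (Separating speakers from times):} Such a process can be generated in two stages. First run an urn $(x_k)_{k\geq k_0}$ with $\one^\top x_k=k$, which at each step adds one unit to a coordinate drawn from $\pi(x_k)$. Then, given the whole urn path, run a counter $K_n$ with $K_{n_0}=k_0$, which increases by one with probability $\min(r(x_{K_n})/n,\frac12)$. The poll is the sequence of increments of $K_n$.

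Suppose that two fixed urn paths satisfy
\begin{equation}\label{eq:shadow}
x_k'-Tx_k=O(k^{1/2-\delta}).
\end{equation}
By \eqref{eq:intertwine}, $r'(x_k')-r(x_k)=O(k^{1/2-\delta})$. So the two counters have $H_n^2=O(K_n^{-2\delta}/n)$. Each counter increases with probability at least $cK_n/n$, so by Lemma \ref{lem:growth} it eventually exceeds a positive power of $n$. By (F3), the two counters have equivalent laws.

It remains to construct a coupling in which $x$ has the law of the first urn, the law of $x'$ is absolutely continuous with respect to that of the second urn, and \eqref{eq:shadow} holds $a.s.$ Indeed, a null event for the second poll is null given almost every path of the second urn. It is then null given $x'$, and hence given $x$, almost surely in the coupling.

\underline{Step 3 (The coupling):} The first urn is the jump chain of the process in (F6), so $x_k/k\to v$. On $\one^\perp$, the eigenvalues of $D\pi(v)$ are the other eigenvalues of $M$ divided by $\lambda$, and these ratios have real part less than $1$. Part 1 of Lemma \ref{lem:lin} gives $x_k/k-v=O(k^{-\delta})$, and so $\pi(x_k)-v=O(k^{-\delta})$.

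Divide the urn steps into consecutive blocks, where the block starting at $k$ has length $\ell=\lceil k^{1/4}\rceil$. Given both paths up to $k$, the draws of $x$ in this block follow the first urn. The draws of $x'$ are independent with law $T\pi(x_k)$ if this vector is positive, and with law $v'$ otherwise. By \eqref{eq:Tprop}, $T\pi(x_k)$ sums to one and is positive for all large $k$. Let $Z$ and $Z'$ be the block increments of $x$ and $x'$, with each draw centered by its conditional mean under the respective rule. We couple the two blocks so as to minimize $\E|Z'-TZ|^2$.

To bound this minimum, couple each draw of $x$ maximally to an independent draw from $v$. Within the block, $\pi$ changes by $O(\ell/k)$. By orthogonality of martingale increments, $Z$ differs from the centered sum $Z_0$ of the independent draws by $O(\ell|\pi(x_k)-v|+\ell^2/k)$ in mean square. The same bound holds for $Z'$ and the centered sum $Z_0'$ of $\ell$ independent draws from $v'$. By \eqref{eq:Tprop}, $TZ_0$ and $Z_0'$ have the \emph{same covariance} $\ell(\diag(v')-v'v'^\top)$. So (F4) and the triangle inequality for the Wasserstein distance give
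\[
\E\big[|Z'-TZ|^2\,\big|\,\text{past}\big]=O\big(\ell|\pi(x_k)-v|+\log^2k\big)=O(\ell k^{-\delta}).
\]
For large $k$, the block increment of $x'-Tx$ is $Z'-TZ+O(\ell^2/k)$. Up to step $k$, the error terms sum to $O(k^{1/4})$, and the terms $Z'-TZ$ form a martingale with predictable variation $O(k^{1-\delta})$. Within a block, $x'-Tx$ moves by $O(k^{1/4})$. Now (F2) gives \eqref{eq:shadow}.

\underline{Step 4 (Absolute continuity of the second marginal):} Define another joint law as follows. In each block, draw the steps of $x'$ from the true second urn. Then draw the steps of $x$ from their conditional law, given those of $x'$, in the coupling of Step 3. Under this law, $x'$ is the second urn. Both rules for $x'$ allow every sequence of draws, so the two joint laws have the same possible prefixes. Their conditional Hellinger distance for a block equals the distance between the two rules for $x'$.

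By \eqref{eq:intertwine}, the two rules use the probability vectors $\pi'(Tx_k)$ and $\pi'(x_j')$, $k\leq j<k+\ell$. For large $k$, both are close to $v'>0$, and they differ by $O((|x_k'-Tx_k|+\ell)/k)$. We bound the squared Hellinger distance by the relative entropy and use the chain rule. By \eqref{eq:shadow}, the block contributes
\[
O\big(\ell\,(|x_k'-Tx_k|+\ell)^2/k^2\big)=O(\ell k^{-1-\delta}).
\]
This is summable over the blocks, $a.s.$ under the coupling. By (F3), the coupling is absolutely continuous with respect to the other joint law, and so the same is true of the laws of $x'$. The theorem follows.

\section{Proof of Corollary \ref{cor:land}}\label{app:land}

\underline{Part 1:} For $U$ in a small connected neighborhood of the identity in $SO(N)$, the matrix $T_UMT_U^{-1}$ is positive and has no row sum equal to $1$. It therefore encodes a society, to which Theorem \ref{thm:rot} applies. Its $i$th row sum $\gamma_i(U)$ is a polynomial in the entries of $U$ divided by $\prod_j(U\sqrt v)_j$.

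Suppose $\gamma_i(U)$ were constant on this neighborhood. Since $SO(N)$ is a connected analytic manifold, it would equal $\gamma_i$ wherever the denominator is nonzero. Choose $U$ with $U\sqrt v=\one/\sqrt N$. Then $\one$ is an eigenvector of $T_UMT_U^{-1}$ with eigenvalue $\lambda_0$, so $\gamma_i(U)=\lambda_0\neq\gamma_i$. This is a contradiction.

\underline{Part 2:} Let $w$ be a positive probability vector. The network $W=\one w^\top$ is undirected, with symmetric weights $w_iw_j$. For this network, $M=\gamma w^\top$ and $v=\gamma/\one^\top\gamma$, so
\[
\diag(\sqrt v)^{-1}M\diag(\sqrt v)=\sqrt v\,u^\top,\qquad u_i=(\one^\top\gamma)\,w_i\sqrt{v_i}.
\]
The vector $\sqrt v$ has unit length, and
\[
\sqrt v\cdot u=\lambda_0=\sum_i\gamma_iw_i,\qquad|u|^2=\chi\triangleq\Big(\sum_i\gamma_i\Big)\Big(\sum_i\gamma_iw_i^2\Big).
\]
If two such societies have the same $\lambda_0$ and $\chi$, then an orthogonal matrix $U$ maps $(\sqrt v,u)$ to $(\sqrt{v'},u')$, and hence $M'=T_UMT_U^{-1}$. (On the complete graph, $\chi=\lambda_0^2$.)

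Fix $\lambda_0\in(1/h,1/2)$, and define $\alpha\in(0,1)$ by $\lambda_0=\alpha h+(1-\alpha)/h$. Given $\Phi$, assign total weight $\alpha$ to the $\Phi N$ agents with bias $h$, and total weight $1-\alpha$ to those with bias $1/h$. If the weight is spread evenly within each group, then
\[
\chi\leq h^2\Big(\frac{\alpha^2}{\Phi}+\frac{(1-\alpha)^2}{1-\Phi}\Big)\leq\frac{h^2}{\varepsilon}.
\]
As the weight of each group concentrates on one of its members, $\chi$ tends to a limit that is at least
\[
\frac N{h^2}\big(\alpha^2+(1-\alpha)^2\big)\geq\frac N{2h^2}>\frac{h^2}{\varepsilon}.
\]
By continuity, some positive $w$ has $\chi=h^2/\varepsilon$. The societies obtained for the different values of $\Phi$ share both $\chi$ and $\lambda_0<\frac12$. By Theorem \ref{thm:rot}, they are pairwise indistinguishable.

\end{document}
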